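# Age-Delay Tradeoffs Without Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Update packets are generated by a Poisson process of rate $\lambda$ and served by $M$ servers. A designer chooses the scheduling policy and a service time distribution on $[0,\infty)$ with mean $1/\mu$, but does not see a packet's service time before starting it. It is known that heavy tailed service brings the average age arbitrarily close to $1/\lambda$ if service can be preempted, or if $M=\infty$. We ask how close one can get with neither. For every $M$ and every load $\rho=\lambda/\mu\le M/2$, we determine the smallest relative excess age up to absolute constants. It is of order $P_M(M/\rho)^{\ell(M)}$, where $P_M$ is the probability that a Poisson variable of mean $\rho$ is at least $M$, and $\ell(M)=\log_2M+O(1)$ is explicit. For $\rho\le 1$, work conserving policies achieve only $\sqrt{P_{M+1}}$, up to constants. We also find the age-delay tradeoff curve for excess age below a constant times $\rho/M$, up to constant factors on both axes. It is a staircase of $\log_2M+O(1)$ hyperbolic pieces, one for each number of servers held in reserve.

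## I. Introduction

Remote monitoring and control require a destination to hold recent information about a source. Age of information (AoI) measures this by the time since the generation of the newest packet received [2]. Packet delay measures something different, because it also counts packets that are obsolete on arrival.

Talak and Modiano [1], building on [3], compared the two metrics in an $M$ server system whose designer chooses both the schedule and the service time distribution. They showed that, under heavy tailed service with a fixed mean, the average age approaches that of a system with instantaneous service, while the delay variance diverges. Their proof rests on two systems: the last come first served (LCFS) queue with preemption, and the infinite server queue. In both, a long packet never obstructs a fresh one.

(A divergence of the mean delay is also stated in [1]. We do not use it. The LCFS argument there applies the Pollaczek–Khinchine formula, whereas preemptive-resume LCFS has mean delay $1/(\mu-\lambda)$ for every service time distribution [4].)

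For a given service time distribution, optimal preemption on one server is studied in [5], [6]. Without preemption, deliberate waiting can reduce age on one server [7]–[9]. For several servers, Bedewy, Sun, and Shroff [10] showed that serving the newest packet first, without preemption, is within an additive constant of optimal when service is new-better-than-used. Akar and Ulukus [11] derived the age distribution in the Erlang loss system. These works fix the service time distribution, and so leave open a question that lies between the two systems of [1].

*If the service time distribution is ours to choose, how well can finitely many servers substitute for preemption, and at what cost in delay?*

We answer this question up to absolute constants, for Poisson generation and server utilization at most one half. The mechanism is as follows.

*An excess age of $\epsilon$ forces the load into rare packets, of length about $1/\epsilon$ or more. Occasionally such packets hold every server, and the age grows for a long time. The scheduler can guard against this by admitting fewer packets as the servers fill. In a state of probability $q<\epsilon$, it can afford to admit only a fraction $q/\epsilon$ of them. Each server held in reserve therefore squares the ratio $q/\epsilon$, and about $\log_2M$ squarings are needed.*

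### A. Contributions

We determine the minimum excess age over all service time distributions and all non-preemptive policies (Theorem 1). It is of the order of the probability that an infinite server queue has $M-\log_2M+O(1)$ busy servers. We are not aware of an earlier characterization of this quantity for $M\ge2$.

We then determine the least waiting time compatible with a small excess age, up to constant factors in both (Theorem 2). For $\rho\le1$, we also find the best age when at most $r$ servers may idle while a packet waits (Theorem 3). In logarithmic terms, for large $M$, work conserving policies get half of the benefit of the servers. Reserves of one, two, and three servers get $2/3$, $4/5$, and $8/9$ of it.

Our policy combines two known ideas: waiting to reduce age [7], [8], and trunk reservation [12]. It uses the mixture of an exponential and an atom at zero studied in [13]. Simultaneous blocking by long jobs is also a familiar source of delay in multi-server queues [14]. The main work here is the converse, which covers every distribution and policy with constants independent of $M$.

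### B. Organization

Section II gives the model, and Section III states the results. Section IV analyzes reserve policies. Section V derives bounds for arbitrary policies. Section VI combines the two, and Section VII concludes.

## II. System Model

Packets are generated at the points $t_1<t_2<\cdots$ of a Poisson process. We measure time in units of $1/\lambda$, so the generation rate is $1$ and the mean service time is $\rho$. Put $t_0=0$ and $X_i=t_{i+1}-t_i$. The system starts empty, has $M\ge1$ servers and an unlimited queue, and satisfies
$$0<\rho\le M/2 .$$
For $M\ge2$, this includes the range $\lambda<\mu$ considered in [1].

The designer makes two choices.

1. *Service.* The service times $S_i$ are i.i.d., independent of the generation times, with any distribution $F_S$ on $[0,\infty)$ of mean $\rho$. An atom at zero is allowed, and our upper bounds use one. A packet of length zero still needs a free server.
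2. *Scheduling.* A causal, possibly randomized, policy $\pi_Q$ decides when each packet starts. A packet is served once, by one server, without interruption. Servers may idle while packets wait. The policy has no information about $S_i$ before it starts packet $i$. Starts at the same instant are made one after another.

Our policies deliver every packet. The lower bounds on age remain valid if packets may be dropped, and if $S_i$ is revealed as soon as packet $i$ starts.

### A. Delay and Age of Information

Let $D_i$ be the time from the generation of packet $i$ to its reception. Let $A(t)$ be $t$ minus the generation time of the newest packet received by time $t$, with $A(t)=t$ before the first reception. As in [1],
$$A^{\rm ave}=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E[A(t)]\,dt,\qquad D=\limsup_{m\to\infty}\frac1m\sum_{i=1}^m\mathbb E[D_i].$$
We always have $A^{\rm ave}\ge1$ and $D\ge\rho$. We therefore work with the *excess age* and the *mean waiting time*,
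$$\epsilon=A^{\rm ave}-1,\qquad W=D-\rho .$$

We write $\bar F(s)=\mathbf P[S>s]$ and $H(s)=\mathbb E[\min(S,s)]=\int_0^s\bar F(u)\,du$. The notation $f\asymp g$ means that $f/g$ lies between two positive absolute constants. Constants in $O(\cdot)$ are also absolute.

## III. Age-Delay Tradeoff

Define the minimum excess age and the tradeoff curve by
$$\epsilon_{\min}=\inf_{F_S,\pi_Q}\epsilon,\qquad W^*(x)=\inf_{F_S,\pi_Q}\{W:\epsilon\le x\},$$
with $\inf\emptyset=\infty$. Thus $\rho+W^*(x)$ is the function $T(1+x)$ of [1], restricted to non-preemptive policies.

Let $b_k=e^{-\rho}\rho^k/k!$ and $P_k=\sum_{i\ge k}b_i$. In steady state, $P_k$ is the probability that the infinite server queue has at least $k$ busy servers. For $0\le j,r\le M$, set
$$\delta_j=\left(P_{M+1-j}\right)^{1/(1+2^{-j})},\qquad d_r=\min_{0\le j\le r}\delta_j,\qquad d_{-1}=\frac\rho M .\tag{1}$$
Elementary properties of these numbers are collected in Lemma 6 in Appendix B. In particular, $d_r\le\delta_0\le\rho/M$.

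> **Theorem 1.** For all $M\ge1$ and $0<\rho\le M/2$,
> $$\epsilon_{\min}\asymp d_M\asymp P_M\left(\frac M\rho\right)^{\ell(M)},$$
> where
> $$\ell(M)=\min_{0\le j\le\log_2M}\left\{j-1+\frac{M+1-j}{2^j+1}\right\}=\log_2M+O(1),$$
> and the minimum is over integers $j$.

Thus no finite number of servers replaces preemption, but the loss falls quickly with $M$. At $\rho=M/2$, for example, Stirling's formula gives $\epsilon_{\min}\asymp\sqrt M\,(\sqrt e/2)^M$.

> **Theorem 2.** There are absolute constants $0<c<1<C$ such that, for all $M\ge 1$, $0<\rho\le M/2$, and $0\le j\le M$:
> 1. $W^*(x)\ge c\,P_{M+1-j}/x$ whenever $0<x\le c\,d_{j-1}$.
> 2. $W^*(x)\le C\,P_{M+1-j}/x$ whenever $Cd_j\le x\le\rho/M$.

Consequently,
$$x\,W^*(x)\asymp P_{M+1-j}\qquad\text{for }Cd_j\le x\le c\,d_{j-1}.$$
By Lemma 6, this interval is nonempty for all $1\le j\le\log_2M-O(1)$, and empty for $j>\log_2M$. Within an interval, excess age and waiting time are inversely proportional. Passing to the next interval multiplies their product by about $M/\rho$.

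The index $j$ has a physical meaning. Say that a policy has *reserve at most $r$* if packets wait only while at least $M-r$ servers are busy. Reserve zero is work conservation. Let $\epsilon^{(r)}_{\min}$ be the infimum of $\epsilon$ over all distributions and all such policies.

> **Theorem 3.** For all $M\ge1$, $0<\rho\le\min(1,M/2)$, and $0\le r\le M$, we have $\epsilon_{\min}^{(r)}\asymp d_r$. In particular, the minimum excess age of work conserving policies is $\asymp\sqrt{P_{M+1}}$.

The three theorems are proved in Section VI. Section IV supplies the upper bounds, and Section V the tools for the lower bounds.

## IV. Reserve Policies

Fix $0\le j<M$, put $n=M-j$, and fix a target $x$ with $\delta_j\le x\le\rho/M$. Let
$$p=x/4,\qquad L=\rho/p,\qquad \xi_i=x^{2^{i-j}}\quad(0\le i\le j).$$
Then $\xi_{i+1}=\xi_i^2$, $\xi_j=x$, and $p\le1/8$.

A packet is *long* with probability $p$, in which case its service time is exponential with mean $L$. Otherwise it is *short*, with service time zero. Let $N$ denote the number of busy servers. Define admission probabilities
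$$a_l=1\ \ (l<n),\qquad a_{n+i}=\min\left\{1,\frac{(n+1)\xi_i}{2\rho}\right\}\ \ (0\le i<j),\qquad a_M=0 .$$
They are nonincreasing in $l$. The policy has two rules.

1. A packet generated when $N=l$ starts immediately with probability $a_l$. Otherwise it joins the queue.
2. While $N<n$ and the queue is nonempty, the newest waiting packet is started.

This policy has reserve at most $j$.

> **Theorem 4.** If $\rho\le0.7n$, this system has $\epsilon\le250x$ and $W\le92P_{n+1}/x$.

We prove the two bounds in turn.

### A. Delay

Let $V$ be the number of long packets in the system, and $Q$ the number of waiting packets. The process $V$ increases at rate $p$. It decreases at rate $N/L$, which is at least $\min(V,n)/L$. Hence $V$ can be coupled below the occupancy $V'$ of an M/M/$n$ queue with offered load $\rho$.

The system is empty whenever $V=0$. It therefore regenerates whenever a short packet finds it empty, and the cycles have exponential tails. All long-run averages below equal stationary expectations.

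The stationary law of $V'$ satisfies $\mathbf P[V'=l]\le b_l$ for $l\le n$. Beyond $n$, it decays geometrically with ratio $\rho/n\le0.7$. Thus
$$\mathbf P[N\ge l]\le4P_l\ \ (l\le n),\qquad \mathbb E[(V-n)^+]\le\frac{b_n\rho/n}{0.09}\le23P_{n+1}.\tag{2}$$
Packets wait only when $N\ge n$, so at most $(V-n)^+$ long packets are waiting. Given the scheduler's observations, each waiting packet is long with probability $p$. By Little's law,
$$W=\mathbb E[Q]\le23P_{n+1}/p=92P_{n+1}/x.$$

### B. Age

Let $\nu_l=\mathbf P[N=l]$. For $l=n+i<M$, balancing the crossings between $l$ and $l+1$ gives
$$\nu_{l+1}=\nu_l\,a_l\,\frac{\rho}{l+1}\le\frac{\nu_l\,\xi_i}2 .$$
Together with (2), this shows that $\nu_l\le u_l$, where
$$u_l=4P_l\ \ (l\le n),\qquad u_{n+i}=4P_n\,2^{-i}\,\xi_i/\xi_0\ \ (0\le i\le j).$$
The assumption $x\ge\delta_j$ says that $P_{n+1}\le x\xi_0$. Lemma 6(1) gives $P_n\le2(n+1)P_{n+1}/\rho$. Therefore
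$$u_{n+i}\le8\cdot2^{-i}\,x\,\xi_i\,(n+1)/\rho .\tag{3}$$
For $l<n$ we have $u_{l+1}/u_l\ge\rho/(2M)\ge x/2$. For $l=n+i$ the ratio is $\xi_i/2\ge x/2$. Hence
$$p\,u_l\le u_{l+1}/2\qquad(0\le l<M).\tag{4}$$

Let $U(t)$ be the time from $t$ until some packet generated after $t$ is received. Over a regeneration cycle, the integrals of $A$ and $U$ are equal. Indeed, both measure the set of pairs $v<t$ in the cycle such that no packet generated after $v$ is received by $t$. Thus $A^{\rm ave}=\mathbb E[U]$.

Let $G_l$ be the supremum of the conditional mean of $U$ over states with $N\le l$. Put $g_l=1/a_l$ for $l<M$, and $g_l=L/M+1/a_{M-1}$ for $l\ge M$. We claim that
$$G_l\le g_l+p\,G_{\min(l+1,M)}.\tag{5}$$

For $l<M$, the count $N$ stays at most $l$ until a new packet is admitted. This takes mean time at most $1/a_l$. The admitted packet is short with probability $1-p$, and otherwise $N\le l+1$.

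For $l=M$ and $j\ge1$, first wait for $N$ to fall below $M$, which takes mean time at most $L/M$, and then argue as above. For $l=M$ and $j=0$, wait for the next generation. Either that packet starts immediately, or rule 2 starts a packet at least as new at the next departure. This proves (5).

Each of these attempts succeeds with probability $1-p$, so $G_M$ is finite. Iterating (5) gives $G_l\le\sum_{i\ge0}p^ig_{l+i}$. Using $\sum_l\nu_l=1$ and (4), we obtain
$$\epsilon\le\frac p{1-p}+2\sum_{l<M}u_l(g_l-1)+\frac{2u_M(g_M-1)}{1-p}.$$

A term with $l<M$ vanishes unless $l=n+i$ and $a_l<1$. In that case (3) bounds it by $16\cdot2^{-i}x$, so the sum is at most $32x$. Also, (3) gives $u_ML/M\le16x^2/p=64x$. The remaining quantity $u_M(1/a_{M-1}-1)$ is zero if $j=0$. If $j\ge1$, it is at most $16x$, because $u_M\le u_{M-1}$. Altogether,
$$\epsilon\le x+64x+\tfrac{16}7\cdot80x\le250x .$$
This proves Theorem 4. ∎

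## V. Arbitrary Policies

Now fix any distribution and any policy with $\epsilon<\infty$. No stationarity is assumed.

Let $N_s(t)$ count the packets that have started by time $t$ and finish after $t+s$. Define
$$q_k(s)=\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbf P[N_s(t)\ge k]\,dt .$$
Since service is not interrupted, $q_{M+1}(s)=0$. Our plan is to show that too small an excess age would make this quantity positive.

### A. Consequences of a Small Age

Let $A_0(t)$ be the time since the last generation, and let $\Delta(t)=A(t)-A_0(t)\ge0$. Since $\mathbb E[A_0(t)]\to1$, the upper time average of $\mathbb E[\Delta(t)]$ is $\epsilon$.

For $0<\eta\le1$, call packet $i$ *$\eta$-neglected* if $X_{i-1}>\eta$, $X_i>\eta$, and the packet has not started by $t_i+\eta$.

> **Lemma 1.** We have $H(1)\le3\epsilon$. Hence $\epsilon>0$, and $\bar F(s)\le3\epsilon$ for $s\ge1$. The long-run expected number of $\eta$-neglected packets per unit time is at most $\epsilon/\eta^2$.

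*Proof:* If $t\in[t_i,t_{i+1})$ and packet $i$ has not been received by $t$, then $\Delta(t)\ge X_{i-1}$. A neglected packet therefore contributes at least $\eta^2$ to the integral of $\Delta$ over $[t_i,t_{i+1})$. This gives the last claim.

The same observation gives $\Delta(t)\ge X_{i-1}\mathbb I\{S_i>A_0(t)\}$. As $t\to\infty$, the pair $(X_{i-1},A_0(t))$ converges in law to two independent unit exponentials, and it is independent of $S_i$. By Fatou's lemma,
$$\epsilon\ge\int_0^\infty e^{-u}\bar F(u)\,du\ge H(1)/e.$$
Finally, $\bar F(1)\le H(1)$. ∎

### B. Blocking Most of the Servers

In the infinite server queue, $k$ long packets are present together with probability about $P_k$. The next lemma gives three reasons why a finite system may be unable to avoid this: the cost in age, the cost in delay, and a limit on the reserve.

> **Lemma 2.** There are positive absolute constants $\kappa\le1/20$, $c_1\le1/2$, and $C_1$ with the following property. Let $k>3\rho/2$ be an integer, put $w_k=\kappa\rho/k$, and define $s_k$ by $H(s_k)=3w_k$. If $3\epsilon\le w_k$, then:
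> 1. $q_k(s_k)\ge c_1P_k-C_1\epsilon\rho/k$.
> 2. $q_k(s_k)\ge P_k/2-3\epsilon W$.
> 3. $q_k(s_k)\ge P_k/2$, provided that $\rho\le1$, $k\le M$, and the policy has reserve at most $M-k$.

*Proof:* See Appendix A. ∎

The number $s_k$ is well defined, because $H$ is continuous, increases strictly while it is below its limit $\rho$, and $3w_k<\rho$.

### C. Blocking the Reserve

Even when many servers are blocked, the scheduler must sometimes start a packet. Each start risks blocking one more server.

> **Lemma 3.** Let $1\le s'<s$ and $w=H(s)-H(s')\le1$. Suppose that $0<q\le\min\{\epsilon,q_k(s)\}$ and $qw\ge96\epsilon^2$. Then
> $$q_{k+1}(s')\ge\frac{wq^2}{48\epsilon}.$$

*Proof:* Put $h=8\epsilon/q\ge8$. The hypothesis gives $w\ge12\epsilon h$, and Lemma 1 gives $w\le3\epsilon(s-s')$. Hence $m=\lfloor(s-s')/h\rfloor\ge4$.

Fix $t$, and let $B=\{N_s(t)\ge k\}$. Consider the slots $(t+(l-1)h,\,t+lh]$ for $1\le l\le m$.

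Suppose that a packet is generated in the second half of slot $l$, but no packet starts in that slot. At the end of the slot we then have $A\ge h$ and $A_0\le h/2$, so $\Delta\ge h/2$. Generations after $t$ are independent of $B$. By Markov's inequality,
$$\mathbf P[B,\text{ a start in slot }l]\ge(1-e^{-4})\mathbf P[B]-\frac2h\,\mathbb E[\Delta(t+lh)].\tag{6}$$
The lower time average of the right side is at least $(1-e^{-4})q-q/4\ge q/2$.

Call slot $l$ *blocking* if a packet starts in it, and the first such packet has service time greater than $s-(l-1)h$. That packet finishes after $t+s$. Given the history up to its start, including the service times of packets already started, this has probability $f_l=\bar F(s-(l-1)h)$.

Monotonicity of $\bar F$ and Lemma 1 give
$$\frac w2\le w-6\epsilon h\le\int_{s'+2h}^s\bar F(u)\,du\le h\sum_{l=1}^mf_l\le w .$$
In particular, given the history through slot $l$, the probability of a later blocking slot is at most $w/h\le1/8$. Summing over the position of the last blocking slot,
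$$\mathbf P[B,\text{ some slot is blocking}]\ge\frac78\sum_lf_l\,\mathbf P[B,\text{ a start in slot }l].$$
The event on the left implies $N_{s'}(t+s-s')\ge k+1$. Averaging over $t$ and using (6),
$$q_{k+1}(s')\ge\frac78\cdot\frac w{2h}\cdot\frac q2\ge\frac{wq^2}{48\epsilon}.\qquad∎$$

We now apply this step repeatedly, until the servers run out.

> **Lemma 4.** Let $k\le M$, $3\epsilon\le w\le1$, and $H(s)=3w$. If $0<q\le\min\{\epsilon,q_k(s)\}$, then
> $$qw<96\,\epsilon^{1+2^{-(M-k)}}.$$

*Proof:* Put $j=M-k$ and $z=qw/(96\epsilon)\le1/96$. Suppose that $z\ge\epsilon^{2^{-j}}$.

Choose $s=\sigma_0>\sigma_1>\cdots$ with $H(\sigma_i)=w+2^{1-i}w$. All these numbers exceed $1$, since $H(1)\le w$. Also $H(\sigma_i)-H(\sigma_{i+1})=2^{-i}w$.

Define $y_0=q$ and $y_{i+1}=2^{-i}w\,y_i^2/(48\epsilon)$. By induction,
$$y_i\le\epsilon\qquad\text{and}\qquad 2^{-i}w\,y_i=96\,\epsilon\,z^{2^i}.$$
For $i\le j$, the last expression is at least $96\epsilon^2$. Thus Lemma 3 applies successively for $i=0,\dots,j$, and gives $q_{k+i+1}(\sigma_{i+1})\ge y_{i+1}$. At $i=j$ we get $q_{M+1}(\sigma_{j+1})>0$, which is impossible. ∎

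## VI. $M$ Server System

The lower bounds all follow from one statement.

> **Lemma 5.** There is an absolute constant $0<\theta\le\kappa/6$ with the following property. If $0\le r\le M$ and $\epsilon\le\theta d_r$, then $k=M-r$ satisfies $k>3\rho/2$ and $q_k(s_k)<P_k/4$.

*Proof:* Let $K=\max\{1,4C_1/c_1\}$ and $\theta=c_1\kappa/(200K)$. Since $\epsilon\le\kappa\rho/(6M)$, we have $3\epsilon\le w_k\le1$ for all integers $k$ with $3\rho/2<k\le M+1$.

Let $n_0$ be the least integer with $P_{n_0}\le K\epsilon$. As $K\epsilon<\delta_0/6$, Lemma 6(2) gives $n_0>3\rho/2$. Put $n=\min(n_0,M+1)$. Then $P_{n-1}>K\epsilon$, so Lemma 6(1) gives $P_n\ge K\epsilon\rho/(2n)$. By Lemma 2(1),
$$q_n(s_n)\ge c_1P_n/2>0.\tag{7}$$
Consequently $n=n_0\le M$.

Next we claim that
$$q_k(s_k)<c_1P_k/2\qquad\text{whenever }\max(n_0,M-r)\le k\le M.\tag{8}$$
If this fails at $k$, apply Lemma 4 with $w=w_k$ and $q=c_1P_k/(2K)\le\epsilon$. Put $j=M-k\le r$. Then
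$$\frac{c_1\kappa}{2K}P_{k+1}\le qw_k<96\,\epsilon^{1+2^{-j}}\le96\,\theta\,\delta_j^{1+2^{-j}}=96\,\theta P_{k+1}.$$
This contradicts the choice of $\theta$.

Comparing (7) and (8) shows that $M-r>n_0>3\rho/2$. Now (8) applies at $k=M-r$, and $c_1\le1/2$ finishes the proof. ∎

*Proof of Theorems 1–3:*

**1. Upper bounds.** Given $0\le r\le M$, let $i$ be the least index with $\delta_i=d_r$, and put $n=M-i$. If $i\ge1$, Lemma 6(3) gives $n\ge2^i+1\ge5i/2$. In all cases, therefore, $M\le1.4n$ and $\rho\le0.7n$.

For every $x\in[d_r,\rho/M]$, Theorem 4 now gives a system with reserve at most $r$ such that
$$\epsilon\le250x,\qquad W\le92P_{M+1-r}/x .$$
Taking $x=d_r$ proves the upper bound in Theorem 3. The case $r=M$ gives $\epsilon_{\min}\le250d_M$. Replacing $x$ by $x/250$, with $r=j$, proves Theorem 2(2).

**2. Minimum age.** With $r=M$, the conclusion $M-r>3\rho/2$ of Lemma 5 is false. Hence every system has $\epsilon>\theta d_M$. The closed form for $d_M$ is Lemma 6(4). This proves Theorem 1.

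**3. Age-delay tradeoff.** Suppose that $\epsilon\le x\le\theta d_{j-1}$, and put $k=M+1-j$. Then $k>3\rho/2$ and $q_k(s_k)<P_k/4$. For $j\ge1$ this is Lemma 5, and for $j=0$ it holds because $q_{M+1}=0$. In both cases $3\epsilon\le w_k$. Lemma 2(2) gives $W\ge P_k/(12x)$, which is Theorem 2(1).

**4. Limited reserve.** Suppose that $\rho\le1$, the reserve is at most $r$, and $\epsilon\le\theta d_r$. Then Lemma 5 contradicts Lemma 2(3) at $k=M-r$. This proves Theorem 3. ∎

## VII. Conclusion

For Poisson generation and utilization at most one half, we determined, up to absolute constants, how much age is lost when finitely many servers take the place of preemption. The best order is attained by holding about $\log_2M$ servers in reserve and using them with doubly exponentially decreasing probabilities. Each reserved server adds a step to the age-delay curve.

Since $P_{M+1-j}\le\delta_j$, an excess age within a constant factor of the minimum needs a mean wait of only $O(1)$ inter-generation times. Our bounds do not decide whether the waiting time stays bounded as the age approaches its exact minimum. That question, higher utilizations, and general renewal generation remain open.

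## Appendix

### A. Proof of Lemma 2

We first fix $\kappa$. Let $U_{(1)}<\cdots<U_{(k)}$ be the order statistics of $k$ uniform variables on $[0,1]$. There is an absolute $c_0\in(0,1]$ such that, for all $k\ge1$,
$$\mathbf P\left[U_{(i)}\le\frac{5i}{4k}\text{ for all }i\le k\right]\ge c_0.\tag{9}$$

To see this, write $U_{(i)}=\Gamma_i/\Gamma_{k+1}$, where the $\Gamma_i$ are partial sums of independent unit exponentials. The walk $\Gamma_i-9i/8$ has negative drift, so with positive probability it never exceeds zero. Also $\mathbf P[\Gamma_{k+1}\ge9k/10]\to1$. These two facts give (9) for large $k$, and the probability in (9) is positive for each remaining $k$.

Set $\kappa=c_0/20$, and write $w=w_k$ and $s=s_k$. Since $H(s)=3w>H(1)$, we have $s>1$. Hence $\bar F\le3\epsilon$ on $[s,\infty)$.

For a fixed time $t$, say that packet $i$ is *covering* if $t_i\le t$ and $t_i+S_i>t+s$. A covering packet that has started by time $t$ is counted in $N_s(t)$.

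**1. The cost in age.** Call the covering packets generated in $[1,t-1]$ *candidates*. Their generation times form a Poisson process with intensity $\bar F(t+s-u)$ at time $u$. Give time $u$ the *position*
$$z(u)=H(t+s-u)-H(s+1),$$
which is the mean number of candidates generated after $u$. The positions of the candidates form a unit rate Poisson process on $[0,y]$, where $y=z(1)\le\rho$. As $H(s+1)\le4w$, for large $t$ we have
$$y\ge\rho-5w=\rho(1-5\kappa/k)\ge3\rho/4.$$

Number the candidates from the newest, with positions $z_1<z_2<\cdots$. Put $\gamma=5\rho/(4k)<5/6$ and $\eta_i=i^{-2}$. Let $E$ be the event that there are exactly $k$ candidates and that, for each $i\le k$:

- $z_i\le\gamma i$, and
- no other packet is generated within time $\eta_i$ of the $i$th candidate.

We first bound $\mathbf P[E]$ from below. By Lemma 6(1), the probability of exactly $k$ candidates is at least $(1-5\kappa)b_k\ge P_k/4$. Condition on this event. By (9), all the constraints $z_i\le\gamma i$ hold with probability at least $c_0$.

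If candidates $i$ and $i+1$ are generated within time $\eta_i$ of each other, then $z_{i+1}-z_i\le3\epsilon\eta_i$. A spacing of $k$ uniform points on $[0,y]$ is at most $v$ with probability at most $kv/y$. So the probability that this happens for some $i$ is at most
$$\frac{3\epsilon k}y\sum_i\eta_i\le\frac{2wk}y\le3\kappa\le\frac{c_0}2.$$

The packets that are not candidates form an independent Poisson process of intensity at most $1$. They avoid the required neighborhoods with probability at least $\exp(-2\sum_i\eta_i)\ge e^{-4}$. Thus, for large $t$,
$$\mathbf P[E]\ge c_1P_k,\qquad c_1=c_0e^{-4}/8 .$$

On $E$, either all $k$ candidates have started by time $t$, or the $i$th candidate is $\eta_i$-neglected for some $i$. We now bound the probability of the second alternative.

Whether packet $l$ is $\eta_i$-neglected is determined by time $t_l+\eta_i$, without reference to $S_l$. Condition on $t_l$ and on this event. Then packet $l$ is covering with probability $\bar F(t+s-t_l)$. Independently, the number of newer candidates is Poisson with mean at most $z(t_l)$. Therefore the probability that $E$ holds and the $i$th candidate is $\eta_i$-neglected is at most
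$$\mathbf P[\mathrm{Poi}(\gamma i)\ge i-1]\;\mathbb E\Big[\sum_{l}\bar F(t+s-t_l)\,\mathbb I\{z(t_l)\le\gamma i\}\Big],$$
where the sum is over the $\eta_i$-neglected packets generated in $[1,t-1]$.

For each packet, the integral of its summand over $t\ge t_l+1$ is at most $\gamma i$, by the definition of $z$. By Lemma 1, these packets occur at rate at most $\epsilon i^4$. Hence
$$q_k(s)\ge c_1P_k-\epsilon\gamma\sum_{i\ge1}i^5\,\mathbf P[\mathrm{Poi}(5i/6)\ge i-1].$$
The series converges by the Chernoff bound, which proves part 1.

**2. The cost in delay.** The number of covering packets is Poisson, with mean tending to $\rho(1-3\kappa/k)$. By thinning a Poisson variable of mean $\rho$, the limiting probability that there are at least $k$ of them is at least $(1-3\kappa/k)^kP_k\ge P_k/2$.

Let $Q(t)$ be the number of packets generated but not started by time $t$. Given the scheduler's observations, each of them is covering with probability at most $\bar F(s)\le3\epsilon$. Hence
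$$\mathbf P[N_s(t)\ge k]\ge P_k/2-3\epsilon\,\mathbb E[Q(t)]-o(1).$$

It remains to check that the upper time average of $\mathbb E[Q(t)]$ is at most $W$. For any $\alpha>1$, the integral $\int_0^\tau Q(t)\,dt$ is at most the total waiting time of the first $\lceil\alpha\tau\rceil$ packets, plus $\tau$ times the number of further packets generated by time $\tau$. The expectation of the second term tends to zero. Letting $\alpha\downarrow1$ proves part 2.

**3. Limited reserve.** Put $\beta_l=\int_0^\tau\mathbf P[N_0(t)\ge l]\,dt$. By PASTA, this is also the expected number of packets generated in $[0,\tau]$ that find at least $l$ busy servers.

Every packet with $t_i\le t<t_i+S_i$ is in the system at time $t$. If $k$ or more packets are in the system, at least $k$ servers are busy. Thus
$$\beta_k\ge\tau P_k-o(\tau).\tag{10}$$

If $k-1$ or more servers are busy, then either the infinite server queue with the same input holds at least $k-1$ packets, or some packet in service had to wait. A packet waits only if it finds at least $k$ busy servers, and this event is independent of its service time. Therefore
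$$\beta_{k-1}\le\tau P_{k-1}+\rho\beta_k.\tag{11}$$

Let $R(t)$ be the $k$th largest residual service time, taken to be zero if fewer than $k$ servers are busy. Then $N_s(t)\ge k$ exactly when $R(t)>s$.

The process $\min(R,s)$ starts at zero, and falls at unit rate while $0<R\le s$. It rises only when a packet starts with at least $k-1$ servers already busy, and then by at most $\min(S_i,s)$. Such a packet also found at least $k-1$ busy servers when it was generated, since otherwise it would have started at once. Consequently,
$$\int_0^\tau\mathbf P[0<R(t)\le s]\,dt\le H(s)\beta_{k-1}=3w\beta_{k-1}.$$

Subtract this from $\beta_k$, and use (10), (11), and $\rho\le1$. Since $P_{k-1}\le2kP_k/\rho$, we obtain
$$q_k(s)\ge(1-3w)P_k-3wP_{k-1}\ge(1-9\kappa)P_k\ge P_k/2.\qquad∎$$

### B. Properties of the Poisson Tail

> **Lemma 6.** Let $0<\rho\le M/2$.
> 1. For $k\ge1$, we have $\rho/(k+\rho)\le P_k/P_{k-1}\le\rho/k$. Hence $\delta_0\le\rho/M$. If $k\ge3\rho/2$, then $P_k\le3b_k$.
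> 2. If $P_k<\delta_0/6$, then $k>3\rho/2$.
> 3. If $1\le j\le M$ and $\delta_j<\delta_{j-1}$, then $M-j>2^j$.
> 4. We have $d_M\asymp P_M(M/\rho)^{\ell(M)}$ and $\ell(M)=\log_2M+O(1)$.
> 5. For each $K>1$ there is an $i_K$, depending only on $K$, such that $\delta_{j-1}\ge K\delta_j$ for $1\le j\le\log_2M-i_K$.

*Proof:*

**1.** The identity $b_i=b_{i-1}\rho/i$ gives $P_k\le(\rho/k)P_{k-1}$. It also gives $P_{k-1}=b_{k-1}+P_k\le(k/\rho+1)P_k$. Two applications of the upper bound yield $P_{M+1}\le(\rho/M)^2$. The last claim follows by comparison with a geometric series of ratio $2/3$.

**2.** The case $k=0$ is excluded because $P_0=1$. If $1\le k\le3\rho/2$, Stirling's bound gives
$$P_k\ge\mathbf P[\mathrm{Poi}(2k/3)=k]\ge\frac{(2e^{1/3}/3)^k}{e\sqrt k}.$$
The Chernoff bound and $M\ge4k/3$ give $\delta_0\le(\sqrt e/2)^{M/2}\le(\sqrt e/2)^{2k/3}$. Thus
$$P_k/\delta_0\ge e^{k/20}/(e\sqrt k)>1/6.$$

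**3.** Put $I_k=-\ln P_k$. The Poisson distribution is log-concave, and hence so is its tail. Since $I_0=0$, the ratio $I_k/k$ is nondecreasing. With $n=M-j$, the hypothesis therefore implies
$$\frac{n+1}{1+2^{-j}}>\frac{n+2}{1+2^{1-j}},$$
which is equivalent to $n>2^j$.

**4.** Put $J=\lfloor\log_2M\rfloor$ and $\Lambda=\ln(M/\rho)\ge\ln2$. By part 3, $d_M=d_J$.

For $0\le j\le J$, let $k=M+1-j$. Since $j-1\le2^j/4$, we have $k\ge3M/4\ge3\rho/2$. Part 1 and $j^2=O(M)$ then give
$$P_k\asymp b_k\asymp P_M\,e^{(j-1)\Lambda}.$$
Stirling's formula gives $I_k=k\Lambda+O(M)$. The Chernoff bound gives
$$I_k\ge k\big(\ln(k/\rho)-1+\rho/k\big)\ge2c_2M\Lambda$$
for an absolute $c_2>0$.

Let $\phi(j)=j-1+k/(2^j+1)$. Since $\ln\delta_j=\ln P_k+I_k/(2^j+1)$, we obtain
$$\ln(\delta_j/P_M)=\Lambda\phi(j)+O(M/2^j),\tag{12}$$
$$\ln(\delta_j/P_M)\ge\Lambda\,(j-1+c_2M/2^j)-O(1).\tag{13}$$

Now $\phi(J)\le J+1$ and $\phi(J-i)\ge J-i-1+\frac38\,2^i$. Hence $\ell(M)=J+O(1)$.

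Moreover, there is an absolute $i_0$ such that both $\phi(j)$ and $j-1+c_2M/2^j$ exceed $J+1$ when $j<J-i_0$. Such indices do not minimize $\phi$. By (13), they also have $\delta_j$ at least a constant times $P_Me^{\Lambda\ell(M)}$. For the other indices, the error in (12) is $O(1)$. This proves part 4.

**5.** With the same notation, part 1 gives $I_{k+1}-I_k\le\Lambda+O(1)$. Hence, for $1\le j\le J$,
$$\ln\frac{\delta_{j-1}}{\delta_j}\ge\frac{I_k}{3\cdot2^j}-(I_{k+1}-I_k)\ge\Lambda\left(\frac{2c_2M}{3\cdot2^j}-1\right)-O(1).$$
The right side exceeds $\ln K$ once $M/2^j$ is large enough. ∎
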